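# A Short Convergence Proof for Parallel Stochastic Block Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soheili, Nadarajah, and Yang (2026) solve a weakly time-coupled approximation of a finite-horizon Markov decision process by parallel stochastic block coordinate descent. Their main theorem bounds the optimality gap after $K$ iterations by $\tilde{\mathcal O}(1/\sqrt K)$, with a constant that records how the stages are coupled. We give a short, self-contained proof for the same algorithm, step sizes, and averaging, with explicit constants. The coupling enters through one use of the Cauchy–Schwarz inequality, and convergence then follows from $H^2\preceq H$ for an averaged Hessian $H$. The proof uses no separable overapproximation or descent lemma, and it allows active projections and boundary solutions. We recover the horizon-independent complexity bound. We also show that the auxiliary theorem on randomly sampled blocks, from which the result was first derived, fails with absolute constants, and we prove a replacement.

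*Key words:* Markov decision processes, block coordinate descent, stochastic approximation, temporal coupling

## 1. Introduction

Many problems of option exercise and production planning are finite-horizon Markov decision processes (MDPs) that are too large for dynamic programming. Their value functions are therefore replaced by linear combinations of basis functions, with one block of weights per stage. The cost of fitting these weights depends on how many blocks appear together in a single term of the objective.

In pathwise optimization (PO; Desai et al. 2012), one term involves the whole horizon. Soheili et al. (2026), henceforth SNY, propose a weakly time-coupled approximation (WTCA) in which each term involves at most two blocks. They solve it by parallel stochastic block coordinate descent (PS-BCD). Their Theorem 1 gives the convergence rate of this method and underlies their complexity results.

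The original proof tracks the objective value from one iterate to the next. It samples blocks at random, imports an expected separable overapproximation (ESO), and applies a three-point inequality. It then uses Young's inequality to control the correlation between the gradient noise and the step. We instead track the error relative to an optimal solution. After rescaling, a step multiplies this error by a matrix $I-\alpha H$ with $0\preceq H\preceq I$ and adds centered noise, so the analysis amounts to expanding a square.

We make three contributions.

- **A Short Proof of the Convergence Theorem.** We prove Theorem 1 of SNY with explicit constants. The entire argument is in §EC.2 and relies on no convergence or overapproximation result from the literature.
- **Pathwise and Complexity Bounds.** We deduce a bound that holds with high probability for all $K$ at once, and we recover the horizon-independent complexity of WTCA.
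- **Randomly Sampled Blocks.** SNY obtain their theorem by specializing a statement about partial updates. We give a counterexample to that statement and extend our proof to a valid version. Their main theorem is unaffected.

Our argument draws on three lines of research.

The first concerns step sizes for parallel coordinate descent. The ESO framework is due to Richtárik and Takáč (2016), and the weights in PS-BCD come from Fercoq and Richtárik (2015, Theorem 1). Our Lemma 1 is the Hessian form of the latter result when all blocks are updated. Qu and Richtárik (2016) study such matrix inequalities systematically.

The second analyzes projected stochastic gradient methods through objective values. The standard argument is that of Lan (2012), with expositions in Bubeck (2015, Theorem 6.3) and Chewi (2026, §12.1). SNY follow this route. Recent work bounds the last iterate rather than an average (Vaidyan et al. 2026, Condat and Richtárik 2026).

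The third, and closest, works with distances to a solution. Without constraints, our recursion is that of Ghadimi and Lan (2013, Theorem 2.1(b)). Writing a gradient difference as an averaged Hessian times the error is classical (Polyak 1987). Rosasco et al. (2014, Proposition 4.5) subtract the gradient at the solution from the stochastic gradient, as we do, to study convergence of the iterates. What we add is to retain one linear term from the projection, so that the same recursion bounds objective values under constraints. We have not seen this elementary step in these works, although it may be known.

We describe the model and algorithm in §2 and present the convergence theorem in §3. We treat sampled blocks in §4, and §5 concludes. The Electronic Companion contains the proofs.

## 2. Smoothed Approximations of Finite-Horizon MDPs

We recall the optimization problem of SNY in §2.1 and their algorithm in §2.2.

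### 2.1. The Stochastic Optimization Problem

Let $\mathcal T=\{0,\dots,T-1\}$, and let $\beta=(\beta_0,\dots,\beta_{T-1})$ collect the weights $\beta_t\in\mathbb R^B$. Given a compact convex set $\Omega$ and a smoothing parameter $\sigma>0$, the problem is
$$
\min_{\beta\in\Omega}F(\beta):=\sum_{j}F_j(\beta),\qquad F_j(\beta):=\mathbb E[f_j(\beta,w)],\tag{1}
$$
where $w$ is the exogenous trajectory, $j$ ranges over a finite set, and
$$
f_j(\beta,w)=\sigma c_j\log\sum_{u\in\mathcal U_j}\exp\!\Big(\frac{a_{j,w}(u)^\top\beta+b_{j,w}(u)}{\sigma}\Big).
$$
Here $c_j>0$, the set $\mathcal U_j$ is finite, the slopes $a_{j,w}(u)$ are bounded, and the intercepts $b_{j,w}(u)$ are integrable. SNY write $F_\sigma$ for $F$.

Normalizing the exponentials gives a probability distribution on $\mathcal U_j$. The gradient of $f_j$ is $c_j$ times the mean of the slopes under this distribution, and its Hessian is $c_j/\sigma$ times their covariance. By dominated convergence, $F_j$ is convex and twice continuously differentiable. Likewise, $G(\beta,w):=\sum_j\nabla_\beta f_j(\beta,w)$ is an unbiased estimator of $\nabla F(\beta)$.

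The slopes of component $j$ vanish outside a nonempty set of blocks $C_j\subseteq\mathcal T$, and $\kappa_j:=|C_j|$ is its *coupling degree*. With discount factor $\gamma\in(0,1)$ and basis vectors of norm at most one, the two models of interest have the following data.

- **WTCA.** There is one component for each $j\in\mathcal T$, with $c_j=\gamma^j$ and $C_j=\{j,j+1\}\cap\mathcal T$. Each block of a slope has norm at most $1$.
- **PO.** There is one component, with $c_1=1$ and $C_1=\mathcal T$. Block $t$ of a slope has norm at most $2\gamma^t$.

### 2.2. Parallel Stochastic Block Coordinate Descent

Let $L_{jt}$ be a Lipschitz constant of $\nabla_{\beta_t}F_j$ as a function of $\beta_t$, uniformly in the other blocks. Fix positive *curvature weights*
$$
\nu_t\ \ge\sum_{j:\,t\in C_j}\kappa_jL_{jt}.\tag{2}
$$
SNY take equality. Define $\|d\|_\nu^2=\sum_t\nu_t\|d_t\|^2$ and $\|d\|_{\nu,*}^2=\sum_t\nu_t^{-1}\|d_t\|^2$, where $\|\cdot\|$ is the Euclidean norm. Let $\Omega_t$ be the image of $\Omega$ in block $t$.

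> **Algorithm 1 (PS-BCD).** Choose $\beta^1\in\Omega$. For $k=1,\dots,K$, set $\alpha_k=1/(2\sqrt{k+1})$, draw an independent trajectory $w^k$, and compute in parallel
> $$\beta_t^{k+1}=\operatorname{proj}_{\Omega_t}\!\Big(\beta_t^k-\frac{\alpha_k}{\nu_t}G_t(\beta^k,w^k)\Big),\qquad t\in\mathcal T.$$
> Return $\bar\beta^K=\sum_{k=2}^K\alpha_{k-1}\beta^k\big/\sum_{k=2}^K\alpha_{k-1}$.

The iterates lie in $X:=\prod_t\Omega_t$. Let $\beta^*$ solve (1). SNY assume that $\Omega$ contains the solutions in its interior, so that $\nabla F(\beta^*)=0$. Throughout, we assume only
$$
\langle\nabla F(\beta^*),\beta-\beta^*\rangle\ge0\qquad\text{for all }\beta\in X.\tag{3}
$$
When $\Omega$ is a box or any other product set, (3) is the first-order optimality condition and holds wherever $\beta^*$ lies.

## 3. Convergence via an Error Recursion

We state the convergence theorem in §3.1, compare its proof with earlier arguments in §3.2, and derive complexity bounds in §3.3.

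### 3.1. Convergence Rate

Temporal coupling enters the analysis only through the following bound.

**Lemma 1.** *For all $\beta$ and $d$, we have $0\le d^\top\nabla^2F(\beta)\,d\le\|d\|_\nu^2$.*

**Theorem 1.** *Suppose that*
$$
\mathbb E\big[\|G(\beta^k,w^k)-\nabla F(\beta^k)\|_{\nu,*}^2\ \big|\ \beta^k\big]\le\chi^2\qquad\text{for all }k.\tag{4}
$$
*Then, for every $K\ge2$, the output of Algorithm 1 satisfies*
$$
\mathbb E[F(\bar\beta^K)]-F(\beta^*)\le\frac1{\sqrt K}\Big(4\sum_{t=0}^{T-1}\nu_t\|\beta_t^1-\beta_t^*\|^2+\chi^2\log(K+1)\Big).
$$

This is Theorem 1 of SNY with its hidden factors made explicit. Their display omits the expectation, although the expectation is what their proof bounds. The next result gives the rate without it.

**Corollary 1.** *Assume (4) and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $K\ge2$,*
$$
F(\bar\beta^K)-F(\beta^*)\le\frac{8\lceil\log_2K\rceil^3}{\delta\sqrt K}\big(\|\beta^1-\beta^*\|_\nu^2+\chi^2\big).
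$$

### 3.2. Comparison with Earlier Arguments

In the interior case considered by SNY, the one-step estimate takes a single line. Rescale the blocks so that $\nu_t=1$, and put $e_k=\beta^k-\beta^*$. Then $\nabla F(\beta^k)=H_ke_k$ for an averaged Hessian with $0\preceq H_k\preceq I$, and
$$
\mathbb E\big[\|e_{k+1}\|^2\mid\beta^k\big]\le\|(I-\alpha_kH_k)e_k\|^2+\alpha_k^2\chi^2\le\|e_k\|^2-\tfrac32\alpha_k\langle\nabla F(\beta^k),e_k\rangle+\alpha_k^2\chi^2 .
$$
The inner product dominates the optimality gap, and the distances telescope. A boundary solution costs one further inequality, (EC.1).

We know of two other ways to shorten the original proof. Each starts from the ESO of Fercoq and Richtárik (2015), which rests on a blockwise descent lemma. One continues with the argument of Lan (2012). The other continues with that of Ghadimi and Lan (2013), which uses the theorem that gradients of smooth convex functions are cocoercive. Table 1 compares the four proofs.

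**Table 1. Ingredients and scope of the proofs**

| | SNY | ESO and Lan | ESO and Ghadimi–Lan | This paper |
|---|---|---|---|---|
| Uses random block sampling | yes | no | no | no |
| Uses a descent lemma and ESO | yes | yes | yes | no |
| Uses Young's inequality for the noise | yes | yes | no | no |
| Uses the cocoercivity theorem | no | no | yes | replaced by $H^2\preceq H$ |
| Covers boundary solutions | no | yes | no | yes |

The saving over the two middle columns is smaller than the saving over the original proof. It comes from using second derivatives, which log-sum-exp smoothing supplies at no cost, and from averaging out the noise before the projection acts on it.

### 3.3. Dependence on the Horizon

For WTCA and PO, condition (4) holds automatically and all constants can be evaluated.

**Corollary 2.** *Suppose $\|\beta_t^1-\beta_t^*\|\le R$ for all $t$. Take equality in (2), with $L_{jt}=\gamma^j/\sigma$ for WTCA and $L_{1t}=4\gamma^{2t}/\sigma$ for PO. Then, for $K\ge2$, the expected optimality gap is at most*
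$$
\frac{16R^2/\sigma+\sigma\log(K+1)}{(1-\gamma)\sqrt K}\quad\text{for WTCA},\qquad
\frac{16TR^2/\sigma+\sigma\log(K+1)}{(1-\gamma)\sqrt K}\quad\text{for PO}.
$$

Following SNY, take $\sigma\le1$ and regard $R$ and the sizes $|\mathcal U_j|$ in WTCA as constants. Then WTCA reaches accuracy $\epsilon$ in $\tilde{\mathcal O}\big((\sigma(1-\gamma)\epsilon)^{-2}\big)$ iterations. Each block appears in at most two components, so, given the sampled slopes and intercepts, an iteration takes parallel time $\mathcal O(B)$ with one processor per stage. The total is $\tilde{\mathcal O}\big(B/(\sigma(1-\gamma)\epsilon)^2\big)$, which is their horizon-independent bound.

## 4. Randomly Sampled Blocks

This section is not needed for Theorem 1. It concerns the auxiliary statement from which SNY derive it.

Suppose iteration $k$ updates only the blocks in a random set $S_k$. This set is independent of $w^k$ and of the past, and it contains each block with probability $p\in(0,1]$. In §EC.5 of their companion, SNY sample $\tau=pT$ blocks uniformly and replace $\kappa_j$ in (2) by $1+(\kappa_j-1)(\tau-1)/\max\{1,T-1\}$. They return the average $\tilde\beta^K$ of $\beta^2,\dots,\beta^K$ with weights proportional to $\vartheta_k=\alpha_{k-1}-(1-p^2)\alpha_k$. Their proof asserts, with an absolute implied constant, that
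$$
\mathbb E[F(\tilde\beta^K)]-F(\beta^*)=\mathcal O\!\left(\frac{(p^{-2}-1)\Delta_1+p^{-1}\|\beta^1-\beta^*\|_\nu^2+\chi^2\log(K+1)}{\sqrt K}\right),\tag{5}
$$
where $\Delta_1=F(\beta^1)-F(\beta^*)$. That proof multiplies by $p$ after it has already averaged over $S_k$. The extra factor is harmless for $p=1$, but not in general.

**Proposition 1.** *For every $T\ge2$, there is an instance of (1) with all $\kappa_j=1$ such that, for $\tau=1$ and $K=T^4$, the left side of (5) is at least a positive absolute constant, while the fraction on the right is $\mathcal O(\log T/T)$.*

Our proof gives a valid bound for the average used in Algorithm 1.

**Proposition 2.** *Consider any block sampling as above. Assume (4), and relax (2) to $\nu_t\ge\frac12\sum_{j:\,t\in C_j}\kappa_jL_{jt}$. Then, for $K\ge2$,*
$$
\mathbb E[F(\bar\beta^K)]-F(\beta^*)\le\frac{4(p^{-1}-1)\Delta_1+4p^{-1}\|\beta^1-\beta^*\|_\nu^2+\chi^2\log(K+1)}{\sqrt K}.
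$$

When all $\kappa_j\le2$, as in WTCA, the curvature weights of SNY meet this condition for every $\tau$. Their bound (5) then holds for their own iterates once $\tilde\beta^K$ is replaced by $\bar\beta^K$. For larger coupling degrees and $p<1$, Proposition 2 may require larger curvature weights than theirs.

## 5. Conclusion

The curvature weights of PS-BCD rescale the problem so that its Hessian lies between $0$ and $I$. The convergence theorem of SNY follows from this fact by a recursion for the squared error, with one linear correction for the constraints. The same recursion yields the horizon-independent complexity of WTCA and extends to randomly sampled blocks.

---

# Electronic Companion

After fixing notation in §EC.1, we prove Lemma 1 and Theorem 1 in §EC.2. The corollaries are proved in §EC.3 and the results on sampled blocks in §EC.4.

## EC.1. Notation

- $d_{[t]}$ is the vector that agrees with $d$ in block $t$ and is zero elsewhere.
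- $e_k:=\beta^k-\beta^*$, $\ g:=\nabla F(\beta^*)$, and $G^k:=G(\beta^k,w^k)$.
- $\Delta_k:=F(\beta^k)-F(\beta^*)$. By (3) and convexity, $0\le\langle g,e_k\rangle\le\Delta_k\le\langle\nabla F(\beta^k),e_k\rangle$.
- We set $\alpha_0:=0$. For every $k\ge1$, we then have $\alpha_k\le\frac12$ and $\alpha_{k-1}\le\frac32\alpha_k$.

## EC.2. Convergence Rate of PS-BCD

**Proof of Lemma 1.** Let $M$ be the positive semidefinite square root of $\nabla^2F_j(\beta)$. The quantity $\|Md_{[t]}\|^2=d_{[t]}^\top\nabla^2F_j(\beta)d_{[t]}$ is zero for $t\notin C_j$ and at most $L_{jt}\|d_t\|^2$ for $t\in C_j$. By the Cauchy–Schwarz inequality,
$$
0\le d^\top\nabla^2F_j(\beta)\,d=\Big\|\sum_{t\in C_j}Md_{[t]}\Big\|^2\le\kappa_j\sum_{t\in C_j}L_{jt}\|d_t\|^2 .
$$
Sum over $j$ and use (2). ∎

**Proof of Theorem 1.** Take $\sqrt{\nu_t}\,\beta_t$ as the new variable in block $t$, which divides block $t$ of every gradient by $\sqrt{\nu_t}$. The update becomes $\beta^{k+1}=\operatorname{proj}_X(\beta^k-\alpha_kG^k)$, both weighted norms become Euclidean, and Lemma 1 reads $0\preceq\nabla^2F\preceq I$. Define
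$$
v_k:=e_k-\alpha_k(G^k-g),\qquad\Phi_k:=\|e_k\|^2+2\alpha_{k-1}\langle g,e_k\rangle\ge0 .
$$

*Projection.* The point $\beta^*+v_k-\alpha_kg$ projects to $\beta^*+e_{k+1}$. Since $X$ is convex and contains $\beta^*$, we have $\langle v_k-\alpha_kg-e_{k+1},e_{k+1}\rangle\ge0$. Hence
$$
\Phi_{k+1}\le2\langle v_k,e_{k+1}\rangle-\|e_{k+1}\|^2\le\|v_k\|^2.\tag{EC.1}
$$

*Gradient step.* Let $H_k=\int_0^1\nabla^2F(\beta^*+se_k)\,ds$, so that $\nabla F(\beta^k)=g+H_ke_k$ and $0\preceq H_k\preceq I$. Since $H_k^2\preceq H_k$,
$$
(I-\alpha_kH_k)^2\preceq I-\alpha_k(2-\alpha_k)H_k\preceq I-\alpha_{k-1}H_k .
$$
Given $\beta^k$, the vector $v_k$ has mean $(I-\alpha_kH_k)e_k$ and, by (4), variance at most $\alpha_k^2\chi^2$. Therefore
$$
\mathbb E\big[\|v_k\|^2\mid\beta^k\big]\le\|e_k\|^2-\alpha_{k-1}\langle H_ke_k,e_k\rangle+\alpha_k^2\chi^2\le\Phi_k-\alpha_{k-1}\Delta_k+\alpha_k^2\chi^2,\tag{EC.2}
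$$
where the last step uses $\Delta_k\le\langle g+H_ke_k,e_k\rangle\le\langle2g+H_ke_k,e_k\rangle$.

*Summation.* Combine (EC.1) and (EC.2), take expectations, and sum over $k=1,\dots,K$. Since $\Phi_1=\|e_1\|^2$ and $\Phi_{K+1}\ge0$,
$$
\sum_{k=2}^K\alpha_{k-1}\mathbb E[\Delta_k]\le\|e_1\|^2+\chi^2\sum_{k=1}^K\alpha_k^2\le\|e_1\|^2+\frac{\chi^2}4\log(K+1).\tag{EC.3}
$$
Divide by $\sum_{k=2}^K\alpha_{k-1}\ge(K-1)/(2\sqrt K)\ge\sqrt K/4$ and apply Jensen's inequality. In the original variables, $\|e_1\|^2$ is $\|\beta^1-\beta^*\|_\nu^2$. ∎

## EC.3. Pathwise and Complexity Bounds

**Proof of Corollary 1.** Put $D=\|\beta^1-\beta^*\|_\nu^2+\chi^2$ and $Y_K=\sum_{k=2}^K\alpha_{k-1}\Delta_k$. By (EC.3), $\mathbb E[Y_{2^i}]\le iD$ for $i\ge1$, so $Z:=\sum_{i\ge1}Y_{2^i}/i^3$ has mean at most $2D$. Markov's inequality gives $Z\le2D/\delta$ with probability at least $1-\delta$. Since $Y_K$ is nondecreasing, $Y_K\le\lceil\log_2K\rceil^3Z$ for every $K\ge2$. Finally, convexity gives $F(\bar\beta^K)-F(\beta^*)\le4Y_K/\sqrt K$. ∎

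**Proof of Corollary 2.** Let $\rho_{jt}$ be the bound from §2.1 on block $t$ of the slopes of component $j$. In both models the stated constants are $L_{jt}=c_j\rho_{jt}^2/\sigma$. They are valid by the covariance formula for the Hessian, because a variance is at most the corresponding second moment. The formula for the gradient and the Cauchy–Schwarz inequality give
$$
\|G_t(\beta,w)\|^2\le\Big(\sum_{j:\,t\in C_j}c_j\rho_{jt}\Big)^2\le\Big(\sum_{j:\,t\in C_j}\kappa_jc_j\rho_{jt}^2\Big)\sum_{j:\,t\in C_j}\frac{c_j}{\kappa_j}=\sigma\nu_t\sum_{j:\,t\in C_j}\frac{c_j}{\kappa_j}.
$$
Divide by $\nu_t$ and sum over $t$. Each $j$ occurs $\kappa_j$ times, so $\|G\|_{\nu,*}^2\le\sigma\sum_jc_j$. Thus (4) holds with $\chi^2=\sigma/(1-\gamma)$ in both models.

Moreover, $\sum_t\nu_t=\sum_j\kappa_j\sum_{t\in C_j}L_{jt}$. This sum is at most $4/(\sigma(1-\gamma))$ for WTCA and at most $4T/(\sigma(1-\gamma))$ for PO. Substitute these bounds into Theorem 1. ∎

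## EC.4. Partial Block Updates

**Proof of Proposition 1.** Take $B=1$, $\sigma=c_t=1$, $\Omega=[-1,1]^T$, and $\beta^1=0$. Let $w$ be uniform on $\{-1,1\}$, and for $t\in\mathcal T$ set
$$
f_t(\beta,w)=\log\big(e^{(w+1)\beta_t}+e^{(w-1)\beta_t}\big)=w\beta_t+\log(2\cosh\beta_t).
$$
Then $\beta^*=0$, $\ F(\beta)-F(\beta^*)=\sum_t\log\cosh\beta_t$, and $G_t(\beta,w)=\tanh\beta_t+w$. Hence $\nu_t=1$ and $\chi^2=T$. At $K=T^4$, the fraction in (5) equals $\log(T^4+1)/T$.

Condition on the first sampled block $i$ and on the first draw of $w$. By symmetry we may take this draw to be $-1$, so coordinate $i$ of the second iterate equals $\alpha_1$. Each later update of this coordinate applies the map
$$
x\mapsto\operatorname{proj}_{[-1,1]}\big(x-\alpha_k(\tanh x+w^k)\big).
$$
This map is nondecreasing in $x$ and odd in the pair $(x,w^k)$. By monotonicity, $\beta_i^k$ dominates the sequence that starts from $0$ at $k=2$ and undergoes the same updates. By oddness, that sequence has mean zero. Thus $\beta_i^k$ has nonnegative conditional mean for every $k\ge2$.

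Since $p=1/T$ and $K=T^4$, the positive weights $\vartheta_k$ satisfy
$$
\vartheta_2\ge\alpha_1-\alpha_2,\qquad\sum_{k=2}^K\vartheta_k\le\alpha_1+p^2\sum_{k=2}^K\alpha_k\le\tfrac12+p^2\sqrt K=\tfrac32 .
$$
(SNY print the normalizing sum with its index range shifted by one. That sum obeys the same bound.) The conditional mean of $\tilde\beta_i^K$ is therefore at least $c:=\frac23\alpha_1(\alpha_1-\alpha_2)>0$. Jensen's inequality gives $\mathbb E[F(\tilde\beta^K)]-F(\beta^*)\ge\log\cosh c$. ∎

**Proof of Proposition 2.** Rescale and define $v_k$, $\Phi_k$, and $H_k$ as in §EC.2. Lemma 1, applied with the weights $2\nu_t$, now gives $0\preceq H_k\preceq2I$. Hence $(I-\alpha_kH_k)^2\preceq I-2\alpha_k(1-\alpha_k)H_k$. We have $2\alpha_k(1-\alpha_k)\ge\alpha_{k-1}$. This is trivial for $k=1$, and for $k\ge2$ it follows from
$$
2(1-\alpha_k)\ge2-1/\sqrt3>\sqrt{3/2}\ge\alpha_{k-1}/\alpha_k .
$$
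So (EC.2) still holds.

The quantity $\Phi_{k+1}$ is a sum of terms that each involve one block of $\beta^{k+1}$. Its average over $S_k$ is therefore $p$ times its value after a full update plus $1-p$ times its value after no update. This averaging step is standard; compare Fercoq and Richtárik (2015, Lemma 4). Applying (EC.1) to the full update gives
$$
\mathbb E[\Phi_{k+1}\mid\beta^k,w^k]\le p\|v_k\|^2+(1-p)\big(\|e_k\|^2+2\alpha_k\langle g,e_k\rangle\big).
$$
The last bracket is at most $\Phi_k$ for $k\ge2$ and at most $\Phi_1+\Delta_1$ for $k=1$. Take expectations, use (EC.2), and sum over $k$ to obtain
$$
p\sum_{k=2}^K\alpha_{k-1}\mathbb E[\Delta_k]\le\|e_1\|^2+(1-p)\Delta_1+\frac{p\chi^2}4\log(K+1).
$$
Divide by $p\sum_{k=2}^K\alpha_{k-1}\ge p\sqrt K/4$ and apply Jensen's inequality. ∎
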